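# Tempered overfitting of ReLU networks trained forever

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient flow on a homogeneous network, once it fits the training labels, converges in direction. We bound the test error of the limiting classifier from both sides. The results cover ReLU networks of any depth whose last hidden layer has polynomial width, with all layers trained from the standard random initialization, in every fixed input dimension $d\ge3$. If the labels of an arbitrary target are flipped with probability $p$, then for large samples the limit disagrees with the target with probability between $p$ and $p^{d/(d+3)}$, up to constants and powers of $\ln(1/p)$. Overfitting is thus *tempered*, a conjectured behavior previously proved for gradient-trained ReLU networks only in dimension one. More generally, training forever is consistent when the labels are deterministic, and inconsistent under any nontrivial label noise. Nothing is assumed about the trajectory or the optimality of its limit. The proof matches a margin inherited from initialization against the capacity of the network, to within a constant factor, and shows that this margin forbids fitting noise with thin spikes.

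## 1 Introduction

Networks are routinely trained long after they classify their training data perfectly. For homogeneous networks this phase has a clear endpoint: the margin improves (Lyu and Li, 2020), and the parameters converge in direction (Ji and Telgarsky, 2020). Training forever therefore defines a classifier.

These results do not say whether that classifier is any good, and Ji and Telgarsky left the consequences for generalization open. The question is hardest when the labels are noisy, since the limit fits the wrong labels too. Its test error could approach the Bayes risk (*benign* overfitting), be no better than guessing (*catastrophic*), or lie in between (*tempered*). Mallinar et al. (2022) introduced this taxonomy and argued from experiments that neural networks are tempered. Ji, Li and Telgarsky (2021) proved that early-stopped shallow networks are consistent, and asked whether the stopping is needed.

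We answer these questions for gradient flow in fixed dimension $d\ge3$, with two results.

1. **Overfitting is not catastrophic:** the test error of the limit is bounded by a function of the Bayes risk which vanishes with the Bayes risk.
2. **Overfitting is not benign:** under label noise the excess error stays bounded away from zero, and for flipped labels it is at least nearly linear in the noise level.

### 1.1 First result: test error at infinite time

Our networks have $L\ge2$ ReLU and output layers in total. The last hidden layer has width at least $n^5$, where $n$ is the sample size. Any earlier hidden layers have a fixed, sufficiently large width, so $L=2$ is the usual shallow network. The weights start from He initialization, and all of them follow gradient flow on the logistic or exponential loss. The inputs have a bounded density on the unit cube, and the labels are arbitrary, with Bayes risk $\mathcal R^*$. We prove the following (cf. Theorem 3.1).

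> *Gradient flow fits the data, and as $n\to\infty$ the test error of its limit is at most $(\mathcal R^*)^{d/(d+3)}$, up to constant and logarithmic factors.*

The weights diverge, so a linearization at initialization does not describe the limit. Nor can we assume that the limit maximizes the margin, which can fail even locally (Vardi et al., 2022). Instead we show that the flow keeps a margin of order $n^{-(d+3)/(2d)}/\sqrt{\mathcal R^*}$ forever, and that networks with margin $\gamma$ have capacity of order $\gamma^{-2d/(d+3)}$. The powers of $n$ cancel exactly. A single stray factor of $\ln n$ in either estimate would make the bound vacuous.

### 1.2 Second result: the necessity of early stopping

A network could conceivably fit each wrong label with a spike so thin that test points never see it. We show that trained networks do not (cf. Theorem 4.1).

> *Training forever is inconsistent under label noise. If labels are flipped with probability $p$, the excess error is at least $(1-2p)\,p$, up to constant and logarithmic factors.*

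The lower bound holds at all sufficiently late times, so consistency can only come from stopping earlier.

### 1.3 Further related work

**Directional convergence and margins.** Directional convergence has been extended to nearly homogeneous networks (Cai et al., 2025), and recently to unbounded trajectories of arbitrary $C^1$ definable potentials (Do et al., 2026). These works do not address test error. Chizat and Bach (2020) obtain margin maximization and generalization bounds at infinite width, assuming that the flow converges in several senses. The plan of securing a kernel margin early and preserving it by monotonicity is due to Telgarsky (2022). Monotonicity of the layerwise normalized margin is due to Lyu and Li (2020).

**Overfitting.** The closest work is by Kornowski, Yehudai and Shamir (2023), who study shallow networks and a constant target. For $d=1$ they show that every KKT point of the margin problem has clean error between $cp^5$ and $C\sqrt p$, and that local optima have error $\Theta(p)$. They also prove benign overfitting when $d$ is polynomially larger than $n$ (see also Frei et al., 2023), and they study intermediate dimensions experimentally. Joshi et al. (2024) treat minimum norm regression for $d=1$. The inconsistency result of Ji, Li and Telgarsky (2021) is also univariate.

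Tempered bounds are known for minimal and random networks with binary weights (Harel et al., 2024), and for networks that use extra width to memorize corrupted points (Madhow and Wang, 2026). Neither concerns gradient flow. Kernel regression interpolants are inconsistent in fixed dimension (Rakhlin and Zhai, 2019; Buchholz, 2022; Haas et al., 2023). Like Rakhlin and Zhai, we bound a kernel norm using bumps at the nearest neighbor scale. Their lower bound relies on Sobolev regularity of the predictor, which the limit of gradient flow need not have.

**Capacity.** Siegel and Xu (2024) found the sharp metric entropy of norm-bounded shallow networks under Lebesgue measure, using a multiscale argument that goes back to Ball and Pajor (1990). We need the same bound under every measure. We obtain it by grouping neurons according to how they split the data, an idea used for zonoids by Matoušek (1996) and Siegel (2023).

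## 2 Preliminaries and assumptions

Write $\sigma(z)=\max\{0,z\}$ and $\bar x=(x,1)$, and let $\|\cdot\|$ be the Euclidean or Frobenius norm. Set
$$s:=\frac{d+3}{2d}.$$

**The data.** We make one assumption on the distribution.

**Assumption 2.1.** The examples $(x_i,y_i)_{i=1}^n$ are i.i.d., with $y_i\in\{\pm1\}$. The inputs have a density $\mu\le\mu_{\max}$ on $X=[0,1]^d$, where $d\ge3$.

Let $\eta(x)=\Pr[y=1\mid x]$. The test error is $\mathcal R(f)=\Pr[yf(x)\le0]$, and the Bayes risk is $\mathcal R^*=\mathbb E\min\{\eta,1-\eta\}$. We call $f$ an *interpolant* if $y_if(x_i)\ge1$ for all $i$.

**The network model.** The predictor is
$$\Phi(x;W)=a^\top\sigma\big(U\psi_V(\bar x)\big),\qquad \psi_V(u)=\sigma\big(A_{L-2}\cdots\sigma(A_1u)\big).$$
Here $V=(A_1,\dots,A_{L-2})$ consists of matrices with $k$ rows, $U\in\mathbb R^{m\times k}$, and $a\in\mathbb R^m$. For $L=2$, the map $\psi_V$ is the identity and $k=d+1$. We denote the $L$ layers of $W=(V,U,a)$ by $W^{(1)},\dots,W^{(L)}$. With $\Phi_i(W)=y_i\Phi(x_i;W)$, the normalized margin is
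$$\gamma(W):=\frac{\min_i\Phi_i(W)}{\Pi(W)},\qquad \Pi(W):=\prod_{j=1}^L\|W^{(j)}\|.$$

The entries of $W_0=(V_0,U_0,a_0)$ are independent centered Gaussians with variance $2/\text{fan-in}$ (He et al., 2015).

**Assumption 2.2.** The width satisfies $m\ge n^5$. Moreover, there are $\Lambda\ge1$ and $\rho\in(0,1]$ such that $\psi_V$ is $\Lambda$-bi-Lipschitz on $\mathbb R^{d+1}$ whenever $\|V-V_0\|\le\rho$.

The second part is trivial for $L=2$. For deeper networks it is typical.

**Lemma 2.3.** *The second part of Assumption 2.2 holds with probability at least $1-Ck^Ce^{-ck}$ over $V_0$, where $c,C>0$ depend only on $d$ and $L$.*

From now on we condition on such a $V_0$. Unless stated otherwise, positive constants $c,C$ depend only on $d,L,k,\mu_{\max},V_0$ and may change between uses. "With high probability" means with probability tending to $1$ as $n\to\infty$, at a rate that may depend on the distribution and on other fixed parameters.

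**Gradient flow.** Let $\ell(z)$ be $\ln(1+e^{-z})$ or $e^{-z}$, and let $\mathcal L(W)=\sum_i\ell(\Phi_i(W))$. A gradient flow is a locally absolutely continuous curve with $\dot W_t\in-\partial\mathcal L(W_t)$ for a.e. $t\ge0$, where $\partial$ is the Clarke subdifferential. It need not be unique, and our results hold for all such curves simultaneously. We use two known facts.

- For a.e. $t$, $\frac{d}{dt}\mathcal L(W_t)=-\|\dot W_t\|^2$ (Davis et al., 2020, Lemma 5.2 and Theorem 5.8).
- If $\mathcal L(W_t)<\ell(0)$ at some time, then $\|W_t\|\to\infty$ (Lyu and Li, 2020), and $W_\infty:=\lim_{t\to\infty}W_t/\|W_t\|$ exists (Ji and Telgarsky, 2020, Theorem 3.1).

Write $f_t=\Phi(\cdot;W_t)$, including for $t=\infty$. Let $t_0$ be the first time at which $\|W_t-W_0\|=\rho$.

**Function classes.** For $\theta\in\mathbb S^d$ let $\sigma_\theta(x)=\sigma(\langle\theta,\bar x\rangle)$. Let $\mathcal F(B)$ consist of the finite sums $\sum_jc_j\sigma_{\theta_j}$ with $\sum_j|c_j|\le B$.

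Set $J=2^{k(L-2)}$. Let $\mathcal G(B)$ consist of the functions $f$ for which $X$ is covered by at most $J$ *pieces*, each an intersection of at most $J$ closed halfspaces, such that $f$ agrees on each piece with an element of $\mathcal F(B)$.

On the polyhedron given by one activation pattern of $\psi_V$, we have $\psi_V(\bar x)=A\bar x$ for a matrix $A$ of operator norm at most $\prod_j\|A_j\|$. If $u_j$ are the rows of $U$, then $\sum_j|a_j|\|A^\top u_j\|\le\Pi(W)$. Hence
$$\gamma(W)\ge 1/B\quad\Longrightarrow\quad \frac{\Phi(\cdot;W)}{\min_i\Phi_i(W)}\ \text{ is an interpolant in }\mathcal G(B).\tag{2.1}$$

## 3 Test error at infinite time

Our first result bounds the test error at all late times and in the limit.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, fix $p\in(\mathcal R^*,1]$. With high probability, $t_0<\infty$, the limit $W_\infty$ exists, and for every $t\in[t_0,\infty]$ the network $f_t$ classifies all training examples correctly and satisfies*
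$$\mathcal R(f_t)\le C\,p^{d/(d+3)}\ln^2(e/p).$$

Taking $p$ arbitrarily small gives consistency without noise, with no condition on the decision boundary.

**Corollary 3.2.** *Under Assumptions 2.1 and 2.2, if $\mathcal R^*=0$, then $\sup_{t\in[t_0,\infty]}\mathcal R(f_t)\to0$ in probability.*

### 3.1 A proof sketch of Theorem 3.1

The theorem follows from two lemmas, proved in Appendix B. The first concerns optimization.

**Lemma 3.3.** *Under Assumptions 2.1 and 2.2, fix $p\in(\mathcal R^*,1]$. With high probability, $t_0<\infty$, the limit $W_\infty$ exists, and*
$$\gamma(W_t)\ge\frac{c}{\sqrt p\,n^s}\qquad\text{for all }t\in[t_0,\infty].$$

To see where this margin comes from, consider the kernel of the wide layer. A smooth function fits all but $pn$ examples. Each remaining example is fitted by a bump of radius about $n^{-1/d}$, with squared kernel norm about $n^{3/d}$. The total norm is thus about $\sqrt p\,n^s$. Until time $t_0$ the features retain the corresponding margin, which forces the loss down in proportion to the distance traveled. After $t_0$, monotonicity takes over.

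The second lemma concerns generalization.

**Lemma 3.4.** *Fix any distribution on $X\times\{\pm1\}$ and any $\epsilon\in(0,1/2]$. With high probability, every interpolant $f\in\mathcal G((\epsilon n)^s)$ satisfies $\mathcal R(f)\le C\epsilon\ln^2(1/\epsilon)$.*

Its proof uses the fact that a ReLU is linear in its weights wherever its sign is fixed. Under any measure, the neurons can be divided into $O(\tau^{-d})$ groups within which linear interpolation has $L^2$ error $O(\tau^{3/2})$. Sampling at all scales $\tau$ at once gives an entropy bound with no logarithmic loss.

To deduce Theorem 3.1, note that by Lemma 3.3 and (2.1), a positive multiple of $f_t$ is an interpolant in $\mathcal G(C\sqrt p\,n^s)$. Apply Lemma 3.4 with $\epsilon=(C\sqrt p)^{1/s}$, which is of order $p^{d/(d+3)}$. If this exceeds $1/2$, the claimed bound is trivial after enlarging $C$.

## 4 The necessity of early stopping

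We say that the labels are *flipped at level $p\in(0,1/2)$* if $y=f^*(x)\xi$, where $f^*:X\to\{\pm1\}$ is measurable and $\xi$ is an independent sign with $\Pr[\xi=-1]=p$. Then $\mathcal R^*=p$, and the *clean error* is $\mathcal R_{\rm cl}(f)=\Pr[f^*(x)f(x)\le0]$.

**Theorem 4.1.** *Suppose Assumptions 2.1 and 2.2 hold.*

1. **(General noise.)** *If $\Pr[\eta(x)\notin\{0,\frac12,1\}]>0$, there is $c_0>0$, depending also on the distribution, such that with high probability $\mathcal R(f_t)\ge\mathcal R^*+c_0$ for all $t\in[t_0,\infty]$.*
2. **(Flipped labels.)** *If the labels are flipped at level $p$, then with high probability $\mathcal R_{\rm cl}(f_t)\ge c\,p/\ln^{4d}(e/p)$ for all $t\in[t_0,\infty]$.*

### 4.1 A proof sketch of Theorem 4.1

The core is a lower bound on the volume a network must use in order to be negative at random points. It is proved in Appendix C.

**Lemma 4.2.** *Fix $M\ge2$ and a measurable set $\Omega\subset X$ of volume at least $\omega>0$. Let $x_1,\dots,x_N$ be i.i.d. uniform on $\Omega$. With probability tending to $1$ as $N\to\infty$, every $f\in\mathcal F(MN^s)$ with $f(x_i)\le-1$ for all $i$ satisfies*
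$$\operatorname{vol}\{x\in\Omega:f(x)<0\}\ \ge\ \frac{c\,M^{-2d/3}}{\ln^{4d}M},$$
*where $c$ may depend on $\omega$ but not on $M$.*

We apply this to the mislabeled examples. There $N$ is of order $pn$ and the norm is of order $\sqrt p\,n^s$, so $M^{-2d/3}$ is of order $p$.

A Lipschitz bound is far too weak to prove the lemma, since the norm allows any one spike to be extremely thin. We use second differences instead. If the negative set is small, then second differences of $f$ centered at the $x_i$ are mostly positive, at each of about $\ln M$ dyadic scales. At these scales second differences have small entropy, so nearly the same holds at *typical* points. Thus $f$ behaves like a strongly convex function and grows quadratically. This is impossible, because a function of this norm which is negative at $N$ random points is $O(M)$ on most of $\Omega$.

### 4.2 Main consequence: tempered overfitting

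For flipped labels, $\mathcal R_{\rm cl}\le2\mathcal R$. Combining Theorem 3.1, applied with $2p$, and Theorem 4.1 gives the following.

**Corollary 4.3.** *Under Assumptions 2.1 and 2.2, if the labels are flipped at level $p$, then with high probability, for all $t\in[t_0,\infty]$,*
$$\frac{c\,p}{\ln^{4d}(e/p)}\ \le\ \mathcal R_{\rm cl}(f_t)\ \le\ C\,p^{d/(d+3)}\ln^2(e/p).$$
*The constants do not depend on $p$, $f^*$, $n$ or $m$.*

Overfitting is therefore never benign, and it is not catastrophic once $p$ is below a constant. The gap between the two exponents is $3/(d+3)$. Both bounds use only the margin in Lemma 3.3, so they also hold for the global maximizers of $\gamma$ in the same architecture.

## 5 Concluding remarks and open problems

We showed that the classifier obtained by running gradient flow forever is consistent without label noise, and overfits in a tempered way with it.

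Several questions remain. Experiments suggest a clean error linear in $p$, which our upper bound does not reach. That bound is also uninformative for large $p$, and we do not show that the error converges as $n\to\infty$. In dimension two, close pairs of examples add a diverging factor to our kernel estimate, so that case needs a new idea. It would also be valuable to let all hidden layers grow with $n$, and to treat (stochastic) gradient descent.

## A Preliminary results

**Proof of Lemma 2.3.** We first show that $\psi_{V_0}$ is injective with the stated probability, using the spanning criterion of Puthawala et al. (2022). We may assume $k\ge8d+8$.

Let $G$ be a Gaussian matrix with $k$ rows, and let $E$ be a fixed subspace of dimension at most $2d+2$. By the VC inequality, except with probability $Ck^Ce^{-ck}$, every nonzero $u\in E$ has positive inner product with at least $k/4\ge\dim E$ rows. Almost surely, any $\dim E$ rows are linearly independent on $E$. Hence $u\mapsto\sigma(Gu)$ is injective on $E$.

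The composition of the first $j$ layers is linear on each of at most $(k+1)^{(d+1)j}$ polyhedral cones covering $\mathbb R^{d+1}$. Any two of its values therefore lie in one of at most $k^C$ subspaces of dimension at most $2d+2$, and these are independent of the next layer. A union bound and induction on $j$ give injectivity.

Next, injectivity implies that $\psi=\psi_{V_0}$ is bi-Lipschitz. Suppose $\psi$ equals the linear maps $A,A'$ on the polyhedral cones $K,K'$. The set $\{(u,u')\in K\times K':Au=A'u'\}$ lies in the diagonal. By Hoffman's (1952) bound, the distance from $(u,u')\in K\times K'$ to this set is at most a constant times $\|Au-A'u'\|$. So $\|u-u'\|$ is at most a constant times $\|\psi(u)-\psi(u')\|$, and there are finitely many pairs of cones.

Finally, for each integer $\Lambda$, the set of $V$ for which $\psi_V$ is $\Lambda$-bi-Lipschitz is semialgebraic, so its boundary has measure zero. Almost every $V_0$ with $\psi_{V_0}$ injective is thus interior to one of these sets. ∎

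Both of our entropy estimates use Maurey's sampling argument at several scales.

**Lemma A.1.** *Let $D_0,\dots,D_I$ be finite sets of functions, and let $m_0,\dots,m_I$ be positive integers. Let $\mathcal N$ be the set of sums $\sum_jg_j$, where $g_j$ is an average of $m_j$ elements of $\pm D_j$, with repetition allowed. If $2|D_j|\le n_j$, then*
$$\ln|\mathcal N|\le\sum_j\min\Big\{n_j\ln\Big(e+\frac{em_j}{n_j}\Big),\ m_j\ln\Big(e+\frac{en_j}{m_j}\Big)\Big\}.$$
*In any $L^2$ norm for which the elements of $D_j$ have norm at most $b_j$, every element of $\sum_j\operatorname{conv}(\pm D_j)$ is within $\sum_jb_j/\sqrt{m_j}$ of $\mathcal N$.*

*Proof.* There are at most $\binom{n_j+m_j}{m_j}$ choices of $g_j$. Given a convex combination of $\pm D_j$, the average of $m_j$ independent draws from its weights has expected squared error at most $b_j^2/m_j$. ∎

Note that $\mathcal N$ does not depend on the norm.

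## B Omitted proofs from Section 3

### B.1 The margin

Let $\kappa(z,z')=\mathbb E\,\sigma(\langle w,z\rangle)\sigma(\langle w,z'\rangle)$ for a standard Gaussian $w$. This kernel is unchanged when $\mathbb R^k$ is embedded in a larger space, so we embed it in $\mathbb R^{k'}$ with $k'\in\{k,k+1\}$ even.

We use the following fact (Bach, 2017, Appendix D). On $\mathbb S^{k'-1}$, convolution with $\sigma$ multiplies spherical harmonics of even degree $j$ by a number of magnitude $\Theta((1+j)^{-(k'+2)/2})$. Consequently, every even function $g$ in the Sobolev space $H^\nu(\mathbb S^{k'-1})$, with $\nu=k'/2+1$, lies in the RKHS of $\kappa$, and
$$\|g\|_\kappa\le C\|g\|_{H^\nu}.\tag{B.1}$$

For $\|V-V_0\|\le\rho$, define $z(x)=\psi_V(\bar x)/\|\psi_V(\bar x)\|$ and $z_i=z(x_i)$.

**Lemma B.1.** *Fix $p\in(\mathcal R^*,1]$ and let $B=C\sqrt p\,n^s$ for a suitable $C$. With high probability, for all $V$ with $\|V-V_0\|\le\rho$ and all $q\in[0,\infty)^n$,*
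$$\sum_{i,j}q_iq_jy_iy_j\kappa(z_i,z_j)\ge\|q\|_1^2/B^2.$$

*Proof.* It suffices to find $g$ with $g(z_i)=y_i$ and $\|g\|_\kappa\le B$. The claim then follows by applying Cauchy–Schwarz to $\|q\|_1=\sum_iq_iy_ig(z_i)$.

*Geometry.* By Assumption 2.2, $c\le\|\psi_V(\bar x)\|\le C$. By homogeneity, $z(x)=\psi_V(\lambda\bar x)$ with $\lambda\ge c$. The distance from $\bar x$ to the line through $\bar x'$ is at least $\|x-x'\|/\sqrt{d+1}$. Therefore
$$\|z(x)-z(x')\|\ge c\|x-x'\|,\qquad \|z(x)+z(x')\|\ge c.\tag{B.2}$$
For the second inequality, if $L=2$ then the last coordinate of $z$ is at least $c$, and if $L>2$ then all coordinates are nonnegative.

*A smooth fit to most examples.* Since $p>\mathcal R^*$, inner regularity gives disjoint compact sets $K_{+1},K_{-1}\subset X$ with $\Pr[x\notin K_y]<p$. Call $i$ *bad* if $x_i\notin K_{y_i}$. By (B.2) and mollification, there is a smooth even function $g_0$ with $|g_0|\le1$ that equals $y$ on $z(K_y)$ for $y=\pm1$. Its Sobolev norm is at most a number $C_0$ independent of $V$ and $n$.

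*Bumps.* Put $h=n^{-1/d}$. Let $r_i\le R_i$ be the distances from $x_i$ to its nearest and second nearest neighbors, each truncated at $h$. Let $i'$ index the nearest neighbor. Fix a smooth function $\chi$ supported in the open unit ball with $\chi(0)=1$, and for a small constant $c_1$ define
$$b_i(z)=\chi\Big(\frac{z-z_i}{c_1R_i}\Big)\Big(1-\frac{\langle z-z_i,\,z_{i'}-z_i\rangle}{\|z_{i'}-z_i\|^2}\Big).$$
Then $b_i(z_i)=1$ and $b_i(z_{i'})=0$. By (B.2), $b_i$ also vanishes at every other $z_j$ and at every $-z_j$.

No point lies in three of the supports. Otherwise, the index with the largest $R_i$ would have two other inputs at distance less than $R_i$, by (B.2) and the smallness of $c_1$.

The derivatives of $b_i$ of order at most $\nu$ are bounded by $C(R_i/r_i)R_i^{-\nu}$, and its support has area at most $CR_i^{k'-1}$. Since $2\nu=k'+2$, this gives $\|b_i\|_{H^\nu}^2\le C/(r_i^2R_i)$. The even function
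$$g(z)=g_0(z)+\sum_{i\text{ bad}}\big(y_i-g_0(z_i)\big)\big(b_i(z)+b_i(-z)\big)$$
satisfies $g(z_i)=y_i$ for all $i$. Because $\nu$ is an integer and the supports have bounded overlap, (B.1) yields
$$\|g\|_\kappa^2\le CC_0^2+Ch^{-3}\sum_iZ_i,\qquad Z_i:=\mathbf 1[i\text{ bad}]\,\frac{h^3}{r_i^2R_i}.$$
The right side does not depend on $V$.

*A law of large numbers.* Conditionally on $(x_i,y_i)$, for $0<u\le u'\le1$,
$$\Pr[r_i<uh]\le Cu^d,\qquad \Pr[r_i<uh,\ R_i<u'h]\le C(uu')^d.$$
Summing over dyadic ranges, the conditional $5/4$ moment of $h^3/(r_i^2R_i)$ is at most
$$C\sum_{j\ge l\ge0}2^{5j/2+5l/4-d(j+l)},$$
which is finite because $d\ge3$. So $\mathbb EZ_i\le Cp$, and the $Z_i$ are uniformly integrable over $n$.

Almost surely, a point is among the two nearest neighbors of at most $C$ others (Stone's lemma; see Devroye et al., 1996). For fixed $T$, resampling one example therefore changes $\sum_i\min\{Z_i,T\}$ by at most $CT$. By the Efron–Stein inequality this sum has variance $O(T^2n)$. With uniform integrability, it follows that $\sum_iZ_i\le Cpn$ with high probability. Since $nh^{-3}=n^{2s}$, we get $\|g\|_\kappa^2\le Cpn^{2s}$ for large $n$. ∎

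**Proof of Lemma 3.3.** Let $B$ be as in Lemma B.1. Since $d\ge3$, we have $B\le Cn$.

*Step 1: the features separate the data near $W_0$.* The functions $w\mapsto\sigma(\langle w,z\rangle)\sigma(\langle w,z'\rangle)$ are Lipschitz in the unit vectors $z,z'$, with constant $C\|w\|^2$. They therefore form a Donsker class (van der Vaart, 1998, Example 19.7), and
$$\sup_{z,z'}\Big|\frac{k}{2m}\langle\sigma(U_0z),\sigma(U_0z')\rangle-\kappa(z,z')\Big|=O_P(m^{-1/2}).$$
As $m\ge n^5$, this is at most $1/(2B^2)$ with high probability. Lemma B.1 then gives
$$\Big\|\sum_iq_iy_i\sigma(U_0z_i)\Big\|\ge c\sqrt m\,\|q\|_1/B.$$

Replacing $U_0$ by any $U$ with $\|U-U_0\|\le1$ changes the left side by at most $\|q\|_1$, whereas $\sqrt m/B\ge cn^{3/2}$. Also, $\psi_V(\bar x_i)$ is a multiple of $z_i$ by a factor at least $c$, which can be absorbed into $q_i$. Hence, for all $W$ with $\|W-W_0\|\le\rho$ and all $q\ge0$,
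$$\Big\|\sum_iq_iy_i\sigma\big(U\psi_V(\bar x_i)\big)\Big\|\ge\Gamma\|q\|_1,\qquad\Gamma:=\frac{c\sqrt m}{B}\ge cn^{3/2}.\tag{B.3}$$

*Step 2: identities along the flow.* Let $\alpha=\ell^{-1}(\mathcal L(W))$ be the smoothed margin, and let $q_i=|\ell'(\Phi_i(W))|$. Then
$$\min_i\Phi_i\ge\alpha,\qquad\|q\|_1\ge|\ell'(\alpha)|.\tag{B.4}$$
The second relation is an equality for the exponential loss. For the logistic loss it holds because $|\ell'|=1-e^{-\ell}$ is subadditive as a function of $\ell$.

For a.e. $t$ and every layer $j$,
$$\dot\alpha=\frac{\|\dot W\|^2}{|\ell'(\alpha)|},\qquad \dot a=\sum_iq_iy_i\sigma\big(U\psi_V(\bar x_i)\big),\qquad \langle W^{(j)},\dot W^{(j)}\rangle=\beta:=\sum_iq_i\Phi_i.\tag{B.5}$$
The first identity is the chain rule. The other two hold with $-\nabla\mathcal L$ in place of $\dot W$ wherever $\mathcal L$ is differentiable, since $\Phi$ is linear in $a$ and $1$-homogeneous in each layer. Their right sides are continuous in $W$, so they extend to all Clarke subgradients.

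*Step 3: the margin at time $t_0$.* Before $t_0$, equations (B.3)–(B.5) give $\|\dot W\|\ge\Gamma|\ell'(\alpha)|$. The right side is bounded below on the compact ball $\|W-W_0\|\le\rho$. Since $\frac d{dt}\mathcal L=-\|\dot W\|^2$ and $\mathcal L\ge0$, it follows that $t_0<\infty$. The same inequality gives $\dot\alpha\ge\Gamma\|\dot W\|$, and so
$$\alpha(W_{t_0})\ge\alpha(W_0)+\Gamma\rho.$$

For both losses, $\alpha(W_0)\ge-\sum_i(1+|\Phi_i(W_0)|)$. This is $-O_P(n)$ because $\mathbb E\,\Phi(x;W_0)^2\le C$. As $\Gamma\ge cn^{3/2}$, with high probability $\alpha(W_{t_0})\ge\Gamma\rho/2>0$. In particular, $\mathcal L(W_{t_0})<\ell(0)$.

With high probability we also have $\|a_0\|\le2$ and $\|U_0\|\le2\sqrt m$, so $\Pi(W_{t_0})\le C\sqrt m$. Thus $\alpha/\Pi\ge c/B$ at time $t_0$.

*Step 4: all later times.* For $t\ge t_0$ we have $\alpha>0$, so (B.4) gives $\beta\ge|\ell'(\alpha)|\alpha>0$. By (B.5) and Cauchy–Schwarz, $\|\dot W^{(j)}\|\ge\beta/\|W^{(j)}\|$. Therefore
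$$\frac{d\ln\alpha}{dt}\ge\frac{\|\dot W\|^2}{\beta}\ge\sum_j\frac{\beta}{\|W^{(j)}\|^2}=\frac{d\ln\Pi}{dt}.$$
Hence $\gamma(W_t)\ge\alpha/\Pi\ge c/B$ for all finite $t\ge t_0$.

The limit $W_\infty$ exists because $\mathcal L(W_{t_0})<\ell(0)$. By (B.5), the differences $\|W^{(j)}\|^2-\|W^{(l)}\|^2$ are conserved, while $\|W_t\|\to\infty$. So every layer of $W_\infty$ is nonzero. Since $\gamma$ is scale invariant and continuous there, the bound holds at $t=\infty$ too. ∎

### B.2 Generalization

**Lemma B.2.** *For every finitely supported probability measure $Q$ on $X$ and every $\epsilon\in(0,1)$, the class $\mathcal F(1)$ has an $\epsilon$-cover in $L^2(Q)$ of size at most $\exp(C\epsilon^{-1/s})$.*

*Proof.* Let $H_\theta=\{u\in\mathbb R^{d+1}:\langle\theta,u\rangle>0\}$. Let $Q'$ be the average of the law of $\bar x$ under $Q$ and the uniform measure on $\mathbb S^d$. Define
$$\operatorname{dist}(\theta,\theta')=Q'(H_\theta\triangle H_{\theta'}).$$
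The uniform part ensures that $\|\theta-\theta'\|\le2\pi\operatorname{dist}(\theta,\theta')$.

The sets $H_\theta$ have $O(N^d)$ traces on any $N$ points. Haussler's packing lemma (Matoušek, 1999, Lemma 5.14) states that in such a set system, every $\tau$-separated family has $O(\tau^{-d})$ members, whatever the underlying probability measure.

Fix $j_0\ge1$ and put $I=(d+1)j_0$. For $0\le j\le I$, take a maximal $2^{-j}$-separated subset of $\mathbb S^d$. Link each $\theta$ to a nearest point at level $I$, and each point at level $j\ge1$ to a nearest point at level $j-1$. Grouping by ancestors gives nested partitions of $\mathbb S^d$. Level $j$ has at most $C2^{jd}$ cells, each of diameter at most $2^{2-j}$.

In each cell, choose elements $\theta_1,\dots,\theta_e$ forming a basis of its linear span, with determinant at least half the supremum in absolute value. By Cramer's rule, every $\theta$ in the cell equals $\sum_lc_l\theta_l$ with $|c_l|\le2$. For a cell at level $j$, define $P_j\theta=\sum_lc_l\sigma_{\theta_l}$. This map is linear on the span of the cell.

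The function $\sigma_\theta-P_j\theta$ vanishes at $x$ if $\bar x$ lies in all, or in none, of $H_\theta,H_{\theta_1},\dots,H_{\theta_e}$. The remaining points have $Q$-measure at most $C2^{-j}$. At those points, all the inner products $\langle\theta,\bar x\rangle$ and $\langle\theta_l,\bar x\rangle$ have magnitude at most $C2^{-j}$. Hence
$$\|\sigma_\theta-P_j\theta\|_{L^2(Q)}\le C2^{-3j/2}.$$
By nesting and linearity, for $j\ge1$,
$$P_j\theta-P_{j-1}\theta=\sum_lc_l(\sigma_{\theta_l}-P_{j-1}\theta_l).$$

Let $D_0$ consist of the functions $2(d+1)\sigma_{\theta_l}$ from level $0$. For $j\ge1$, let $D_j$ consist of the functions $2(d+1)(\sigma_{\theta_l}-P_{j-1}\theta_l)$ from level $j$. Then $|D_j|\le C2^{jd}$, and its elements have norm at most $C2^{-3j/2}$. By telescoping, every element of $\mathcal F(1)$ is within $C2^{-3I/2}$ of $\sum_j\operatorname{conv}(\pm D_j)$.

Put $M=2^{j_0d}$. Apply Lemma A.1 with $m_j=M\,16^{j_0-j}$ for $j\le j_0$, and $m_j=M\,2^{j_0-j}$ for $j_0<j\le I$. The error at level $j$ is at most $C2^{-3j_0/2}M^{-1/2}2^{-|j-j_0|/2}$, so the total error is at most $CM^{-s}$. Level $j$ contributes at most $CM2^{-|j-j_0|}(1+|j-j_0|)$ to $\ln|\mathcal N|$, for a total of $CM$. Choosing $M$ of order $\epsilon^{-1/s}$ finishes the proof. ∎

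**Proof of Lemma 3.4.** Let $B=(\epsilon n)^s$. A set is *$\tau$-shattered* by a class if there is a level function $\lambda$ such that, for every subset, some member of the class is at least $\lambda+\tau$ on the subset and at most $\lambda$ on the rest of the set.

Suppose $\mathcal F(B)$ $\tau$-shatters $v$ points, and let $Q$ be uniform on them. The Gilbert–Varshamov bound gives $e^{cv}$ functions at pairwise $L^2(Q)$ distance at least $\tau/2$. By Lemma B.2, $v\le C(B/\tau)^{1/s}$. Clipping the functions to $[-1,1]$ creates no new shattered sets.

We now use Rudelson and Vershynin (2006, inequality (1.4)) in the following form. There are absolute constants $c,C$ such that, if a class of $[-1,1]$-valued functions on $N$ points $c$-shatters at most $v$ points, where $1\le v\le N$, then it has a $1/4$-cover in the supremum norm of size at most $\exp(Cv\ln^2(eN/v))$.

On any $2n$ points, the clipped class $\mathcal F(B)$ thus has such a cover of logarithmic size $C\epsilon n\ln^2(1/\epsilon)$. To cover the clipped class $\mathcal G(B)$, specify which points lie in each piece, which can be done in at most $n^C$ ways. Then specify one element of the cover for each piece. The resulting cover has size at most
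$$S:=\exp\big(C\epsilon n\ln^2(1/\epsilon)+C\ln n\big).$$

It remains to symmetrize. Suppose some interpolant in $\mathcal G(B)$ has test error at least $u$, where $un\ge8$. With conditional probability at least $1/2$, it errs on at least $un/2$ points of an independent second sample of size $n$. Some element $g$ of the cover on the double sample then has $yg(x)\ge3/4$ throughout the first sample, and $yg(x)\le1/4$ on at least $un/2$ points of the second. Under independent random swaps of corresponding points, this has probability at most $2^{-un/2}$ for each $g$. The original event therefore has probability at most $2S\,2^{-un/2}$. This tends to zero when $u$ is a large enough constant times $\epsilon\ln^2(1/\epsilon)$. ∎

## C Omitted proofs from Section 4

In the proof of Lemma 4.2, constants may depend on $\omega$ but not on $M$, and "with high probability" refers to $N\to\infty$.

**Proof of Lemma 4.2.** Let $B=MN^s$. Call $f\in\mathcal F(B)$ *feasible* if $f(x_i)\le-1$ for all $i$. We regard elements of $\mathcal F(B)$ as functions on all of $\mathbb R^d$.

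*Step 1: feasible functions are not too large.* For a constant $C_1$ and feasible $f$, the function $1-f/(C_1M)$ is at least $1$ at every $x_i$. For large $N$ it lies in $\mathcal F(2N^s/C_1)$. Apply Lemma 3.4 to the uniform distribution on $\Omega$ with all labels $+1$. If $C_1$ is large enough, then with high probability every feasible $f$ satisfies
$$\Pr_{x\sim\Omega}[f(x)\ge C_1M]\le1/20.\tag{C.1}$$

Let $K$ be the least integer with $4^K\ge8C_1M$. Let $\delta=c_1/\ln M$ for a small constant $c_1$, chosen in particular so that $13(K+1)\delta\le1/8$. Define $\lambda$ and $r$ by
$$\lambda=Nr^d=(\delta^4/M)^{2d/3},\qquad\text{so that}\qquad Br^{3/2}=\delta^4\sqrt N.$$

Let $P$ be the law of $(x,v)$, where $x$ is uniform on $\Omega$ and $v$ is independent and uniform on the ball of radius $r$ about $0$. Draw independent copies $v_1,\dots,v_N$ of $v$, and let $P_N$ be the empirical measure of the pairs $(x_i,v_i)$. For $0\le j\le K$, define
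$$T_jf(x,v)=4^{-j}\big[f(x+2^jv)-2f(x)+f(x-2^jv)\big].$$
Since $r\to0$ and translation is continuous in $L^1$, the law of $(x\pm2^jv,v)$ is within $o(1)$ of $P$ in total variation.

*Step 2: second differences generalize.* We claim that with high probability, for all $f\in\mathcal F(B)$ and all $j\le K$,
$$P_N[T_jf\ge2\cdot4^{-j}]\ge1-\delta\quad\Longrightarrow\quad P[T_jf\ge2\cdot4^{-j}-\delta]\ge1-4\delta.\tag{C.2}$$

Fix $j$, and put $\tau=2^jr$ and $\Delta_\theta=4^jT_j\sigma_\theta$. The function $\Delta_\theta$ vanishes outside the slab $|\langle\theta,\bar x\rangle|\le\tau$. It satisfies $|\Delta_\theta|\le\tau$ and $|\Delta_\theta-\Delta_{\theta'}|\le C\|\theta-\theta'\|$.

Each such slab has $P$-measure at most $C\tau$. With high probability the same holds for $P_N$, uniformly in $\theta$. Indeed, slabs form a VC class, so the uniform deviation is $O_P(N^{-1/2})$, which is $o_P(r)$ because $d\ge3$. On this event, in $L^2(P+P_N)$,
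$$\|\Delta_\theta\|\le C\tau^{3/2},\qquad\|\Delta_\theta-\Delta_{\theta'}\|\le C\tau^{1/2}\|\theta-\theta'\|.$$

Let $m_0$ be the largest power of two not exceeding $\delta^4N$. For $0\le l\le\log_2m_0$, take a Euclidean $2^{-l}\tau$-net of $\mathbb S^d$ of size at most $(C2^l/\tau)^d$. Let $D_0$ consist of the $\Delta_\theta$ with $\theta$ in the first net. For $l\ge1$, let $D_l$ consist of the differences $\Delta_\theta-\Delta_{\theta'}$, where $\theta$ is in net $l$ and $\theta'$ is a nearest point in net $l-1$. The elements of $D_l$ have norm at most $C2^{-l}\tau^{3/2}$. Each $\Delta_\theta$ is within $C\tau^{3/2}/m_0$ of a telescoping sum with one term from each $D_l$.

Apply Lemma A.1 with $m_l=m_02^{-l}$, and rescale by $4^{-j}B$. This gives a *deterministic* set $\mathcal N_j$ which approximates every $T_jf$ in $L^2(P+P_N)$ to within
$$C4^{-j}B\tau^{3/2}/\sqrt{m_0}\ \le\ CBr^{3/2}/\sqrt{m_0}\ \le\ C\delta^2.$$
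For small $c_1$, its size satisfies
$$\ln|\mathcal N_j|\le Cm_0\ln\Big(e+\frac1{m_0r^d}\Big)\le C\delta^4N\ln(M/\delta)\le\delta^2N.$$

By Hoeffding's inequality and a union bound, except with probability $e^{-\delta^2N}$, every $g\in\mathcal N_j$ satisfies
$$P[g\ge2\cdot4^{-j}-\delta/2]\ \ge\ P_N[g\ge2\cdot4^{-j}-\delta/2]-\delta.$$
If $g$ approximates $T_jf$, Chebyshev's inequality bounds the measure of $\{|T_jf-g|>\delta/2\}$ by $C\delta^2\le\delta$, under both $P$ and $P_N$. Passing from $T_jf$ to $g$ under $P_N$, then from $P_N$ to $P$, and then back to $T_jf$ proves (C.2).

*Step 3: thin spikes force positive second differences.* Partition $\mathbb R^d$ into cubes of side $r$, and call $i$ *isolated* if $x_i$ is the only sample point in its cube. With high probability over $x_1,\dots,x_N$, (C.1) holds together with the following three properties.

- (a) At most $\delta N/4$ indices are not isolated. Their expected number is at most $\lambda N/\omega\le\delta N/8$, and changing one point alters the count by at most $4$, so Chebyshev and Efron–Stein apply.
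- (b) $\sum_i\Pr_v[x_i\pm2^jv\notin\Omega\text{ for some sign and some }j\le K]\le\delta N/16$. This sum has expectation $o(N)$.
- (c) Conditionally on the $x_i$, statement (C.2) holds with probability greater than $1/2$ over the $v_i$.

Fix such a sample. Suppose, for contradiction, that a feasible $f$ has a negative set $E=\{x\in\Omega:f(x)<0\}$ with
$$\operatorname{vol}(E)\le c_2\delta^2\lambda,$$
where $c_2\le1$ is a small constant. Any ball of radius $2^jr$ contains at most $C2^{jd}$ isolated points. Therefore
$$\sum_{i\text{ isolated}}\Pr_v[x_i+2^jv\in E]\le\frac{C\operatorname{vol}(E)}{r^d}\le Cc_2\delta^2N.$$
Summing over both signs and all $j\le K$ gives at most $\delta N/16$, since $(K+1)\delta\le1$ and $c_2$ is small.

By (a), (b) and Markov's inequality, with probability at least $1/2$ over the $v_i$, all but $\delta N$ indices have $x_i\pm2^jv_i\in\Omega\setminus E$ for every $j\le K$. At each such index, $T_jf(x_i,v_i)\ge2\cdot4^{-j}$, because $f(x_i)\le-1$. By (c), some choice of the $v_i$ satisfies both this and (C.2). We conclude that
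$$P[T_0f\ge1]\ge1-4\delta,\qquad P[T_jf\ge-\delta]\ge1-4\delta\quad\text{for all }j\le K.\tag{C.3}$$

*Step 4: quadratic growth.* Direct expansion gives
$$T_{j+1}f(x,v)=\tfrac14T_jf(x-2^jv,v)+\tfrac12T_jf(x,v)+\tfrac14T_jf(x+2^jv,v).$$
Let $Y_j$ be $T_jf+\delta$ clipped to $[0,1]$. Clipping is concave on $[0,\infty)$. So whenever the three values of $T_jf$ above are at least $-\delta$, the value of $Y_{j+1}$ is at least the corresponding average of $Y_j$.

By (C.3) and the near invariance of $P$ under these shifts,
$$\mathbb E_PY_0\ge1-4\delta,\qquad\mathbb E_PY_{j+1}\ge\mathbb E_PY_j-12\delta-o(1),$$
where $o(1)$ does not depend on $f$. For large $N$ this gives $\mathbb E_PY_K\ge1-13(K+1)\delta\ge7/8$. Hence $P[Y_K\ge1/2]\ge3/4$, and so
$$P[T_Kf\ge1/4]\ge3/4.$$

On the other hand, by (C.1), we have $f(x\pm2^Kv)<C_1M$ and $f(x)\ge0$ outside an event of probability at most $2/20+\operatorname{vol}(E)/\omega+o(1)<1/2$. Off that event, $T_Kf<2C_1M4^{-K}\le1/4$. This is a contradiction.

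Every feasible $f$ therefore has
$$\operatorname{vol}(E)>c_2\delta^{2+8d/3}M^{-2d/3}\ge\frac{cM^{-2d/3}}{\ln^{4d}M}.\qquad∎$$

**Proof of Theorem 4.1.** We first transfer Lemma 4.2 to the class $\mathcal G$. Let $B=C\sqrt p\,n^s$ for a fixed $p$. Suppose $\Omega$ has volume at least $\omega$, and $\mu(x)(1-\eta(x))\ge p'>0$ on $\Omega$. We claim that with high probability every interpolant $f\in\mathcal G(B)$ satisfies
$$\operatorname{vol}\{x\in\Omega:f(x)<0\}\ge\frac{c'M^{-2d/3}}{\ln^{4d}M},\qquad M=\max\Big\{2,\frac{C'\sqrt p}{(p')^s}\Big\},\tag{C.4}$$
where $c',C'$ may also depend on $\omega$.

Divide $X$ into cubes of side $1/S$, for an integer $S$. Call a cube *heavy* if $\Omega$ occupies at least an $\omega/2$ fraction of it. The heavy cubes have total volume at least $\omega/2$. The pieces of $f$ are bounded by at most $J^2$ hyperplanes, and the cubes whose interiors meet these hyperplanes have total volume at most $CJ^2/S$. Fix $S$ so that this is less than $\omega/2$. Then every $f\in\mathcal G(B)$ agrees on some heavy cube with an element of $\mathcal F(B)$.

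Fix a heavy cube $Q$, so that $\operatorname{vol}(\Omega\cap Q)\ge\omega_1:=\omega S^{-d}/2$. Independently retain each example having $x_i\in\Omega\cap Q$ and $y_i=-1$ with probability $p'/(\mu(x_i)(1-\eta(x_i)))$. The retained inputs are i.i.d. uniform on $\Omega\cap Q$. With high probability there are at least $N=\lceil p'\omega_1n/2\rceil$ of them. Every interpolant is at most $-1$ at these points, and $B\le MN^s$ for a suitable $C'$. Lemma 4.2 and a union bound over the finitely many heavy cubes prove (C.4).

By Lemma 3.3 and (2.1), whenever $p\in(\mathcal R^*,1]$, the bound (C.4) applies with high probability to every $f_t$ with $t\in[t_0,\infty]$. Since $\mathcal G(B)$ is symmetric, it also holds with the two labels exchanged.

For the first part, after possibly exchanging the labels, there are $\tau>0$ and a set $\Omega$ of positive volume on which $\mu\ge\tau$ and $\frac12+\tau\le\eta\le1-\tau$. Take $p=1$ and $p'=\tau^2$. Then
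$$\mathcal R(f_t)-\mathcal R^*\ge\int_{\Omega\cap\{f_t<0\}}(2\eta-1)\mu\ \ge\ 2\tau^2\operatorname{vol}\{x\in\Omega:f_t(x)<0\},$$
and (C.4) bounds this below by a positive constant.

For the second part, the set $\{\mu\ge1/2\}$ has probability at least $1/2$. After possibly exchanging the labels, the set $\Omega=\{\mu\ge1/2,\ f^*=1\}$ has probability at least $1/4$, and hence volume at least $\omega=1/(4\mu_{\max})$. Apply (C.4) with $2p$ in place of $p$, and with $p'=p/2$. Then $M\le Cp^{1/2-s}=Cp^{-3/(2d)}$, and therefore
$$\mathcal R_{\rm cl}(f_t)\ge\tfrac12\operatorname{vol}\{x\in\Omega:f_t(x)<0\}\ge\frac{c\,p}{\ln^{4d}(e/p)}.\qquad∎$$
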